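# Sharp Limits on Worst-Bus Voltage Regulation by Identical Charging/Discharging Electric Vehicles on Linearized Feeders

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Distributed schemes for voltage support by Electric Vehicles (EVs), such as the dynamic ADMM of Rahman and Qu, minimize the vehicles' costs plus a sum of squared voltage deviations. This paper determines the largest factor by which the worst-bus deviation at the optimum can exceed the worst-bus deviation without regulation. The setting is a linearized radial feeder with $N$ buses and arbitrary resistances and base loads. The vehicles control active power and share one arbitrary convex cost, which may include power limits.

With equal fleets at all buses, the factor is $(1+o(1))\sqrt{\tfrac12\ln N}$. No other fixed penalty that is even, strictly convex, differentiable and at least a power of the deviation near zero improves the leading constant. If fleet sizes may differ by a ratio $K>1$, the factor grows as a power of $N$, with exponent asymptotic to $(\ln K)^2/64$ as $K\to1$. For unrestricted fleets and $N\ge4$ it is exactly $(1+\sqrt N)/2$. Weighting each penalty by the local fleet size gives the bound $\sqrt{\tfrac12\ln M}+11$ for every placement of $M$ vehicles.

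## 2 Introduction

An EV that can both charge and discharge can move the voltage of its feeder in either direction. A common way to coordinate such devices is to replace the voltage limits by a penalty in the objective [2]. Rahman and Qu [1] give each bus the penalty $(1-v_i)^2$, add the costs and power limits of the vehicles, and develop a continuous-time Alternating Direction Method of Multipliers (ADMM) to reach the optimum. Their purpose is to keep every bus near its nominal voltage. Their theorem concerns convergence, and individual buses are examined by simulation. We ask how strong a guarantee for every bus can be added to this framework, and whether a better penalty would give a stronger one.

The optimality conditions form a nonlinear fourth-order equation on the feeder. Second-order problems on graphs obey a maximum principle [3], but higher-order ones need not. For instance, Laplacian spline interpolation on graphs is in general unbounded in the maximum norm [4]. The standard Euclidean estimate for a proximal map [5] bounds our factor by a multiple of $\sqrt N$.

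The closest earlier result that we know applies to the linear special case of equal fleets, a quadratic cost and no power limits. There the solution is the real part of a resolvent of the graph Laplacian at an imaginary point. The $\ell_q$ sector estimate of Liskevich and Perelmuter [6], with $q=\ln N$, then gives $O(\sqrt{\ln N})$. This does not cover saturating chargers, unequal fleets or other penalties. For a quadratic penalty with saturating chargers we know of no earlier bound of smaller order than $\sqrt N$.

We treat all convex costs and obtain matching leading constants. Two ideas in the upper bounds are classical. One is to test an equation against a nonlinear function of its solution, as in [6]. The other is to apply the maximum principle to an energy built from the solution and its Laplacian, as Dunninger did [7]. The new ingredients are a family of monotone vector fields that works for every convex cost at once, and a construction of extremal feeders.

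Section 3 gives the model, Section 4 states the results, and Section 5 applies them to the framework of [1]. Section 6 concludes. The proofs are in the Appendix.

## 3 Penalty-Based Voltage Regulation: An Overview

### 3.1 Branch Flow Model

Consider a tree with substation $0$ and buses $1,\dots,N$. Let $r_{ij}>0$ be twice the resistance of line $(i,j)$, and define
$$(Lx)_i=\sum_{j\sim i}\frac{x_i-x_j}{r_{ij}},\qquad i\ge1 .$$
On vectors with $x_0=0$, $L$ has a positive definite inverse $R$. The entry $R_{ij}$ is the sum of $r$ over the lines common to the paths from $0$ to $i$ and to $j$.

We linearize the branch flow equations at zero flow [8] and hold reactive power fixed. Let $v_i$ be the squared voltage magnitude, with $v_0=1$. The deviations $e_i=1-v_i$ satisfy
$$e=d-u,\qquad u=Rp. \tag{1}$$
Here $p$ is the extra active power injected by the EVs, and $d$ is the deviation without regulation. Base loads are unrestricted in sign and size, so $d$ may be any vector.

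### 3.2 EV Parameters

Bus $i$ has a fleet of size $m_i\in\{0\}\cup[1,\infty)$, and $M=\sum_i m_i\ge1$. The unit may be one vehicle or a group of vehicles, so sizes need not be integers.

All units share a closed convex cost $C:\mathbb R\to[0,\infty]$ with $C(0)=0$. Thus power is measured from a value that the owner prefers. The cost can contain the price, the logarithmic utility and the power interval of [1], and a generation cost that scales with the fleet. It can also contain the state-of-charge penalty, since the final charge is affine in a power held constant over the interval.

Our examples use the *box cost*, which is $0$ on $[-1,1]$ and $\infty$ elsewhere.

### 3.3 Problem Formulation

Given a strictly convex penalty $H\ge0$ with $H(0)=0$, the operator solves
$$\min_p\ \sum_{i=1}^N\theta_iH(e_i)+\sum_{i:\,m_i>0}m_i\,C(p_i/m_i)\quad\text{s.t. (1), and } p_i=0\text{ if }m_i=0. \tag{2}$$
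We consider *unit weights* $\theta_i=1$, as in [1], and *fleet weights* $\theta_i=m_i$. In both cases the optimum is unique. For $d\neq0$, its *amplification* is $\|e\|_\infty/\|d\|_\infty$.

Let $\mathcal A(N,K)$ be the supremum of the amplification for $H(e)=e^2/2$ and unit weights. It is taken over all feeders with $N$ buses, all $C$ and $d$, and all fleets with $1\le m_i\le K$.

## 4 Sharp Worst-Bus Bounds

### 4.1 Equal Fleets and Fleet Weights

**Theorem 1:** *Let $H(e)=e^2/2$ and use fleet weights. For every feeder, all fleet sizes, and every $C$ and $d$, the optimum of (2) satisfies*
$$\|e\|_\infty\le\Big(\sqrt{\tfrac12\ln M}+11\Big)\|d\|_\infty .$$

When all $m_i=1$, the two weightings coincide. In that case the leading term is attained, and a change of penalty does not reduce it.

**Theorem 2:** *Fix $\varepsilon_0>0$ and an even, strictly convex, differentiable penalty $H$ with $H(0)=0$. Suppose that $H(e)\ge|e|^q$ near zero for some $q>1$. As $N\to\infty$, there are line feeders with $N$ buses, $m_i=\theta_i=1$ and the box cost, and vectors $d\ne0$, whose optima satisfy*
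$$(1-o(1))\sqrt{\tfrac12\ln N}\;\|d\|_\infty\le\|e\|_\infty\le\varepsilon_0 .$$
*In particular, $\mathcal A(N,1)=(1+o(1))\sqrt{\tfrac12\ln N}$.*

### 4.2 Unequal Fleets

With unit weights, any fixed inequality between fleets changes the order of growth.

**Theorem 3:** *Let $H(e)=e^2/2$, use unit weights, and write $k=\ln K$.*

*(a) For fixed $K\in(1,4]$, $\ \mathcal A(N,K)=O\big(N^{k^2/(8-3k)^2}\big)$.*

*(b) The exponent $\liminf_{N\to\infty}\ln\mathcal A(N,K)/\ln N$ is positive for every $K>1$. It is at least $(1-o(1))k^2/64$ as $K\downarrow1$.*

*(c) If fleet sizes are unrestricted and may be zero, the supremum of the amplification is exactly $(1+\sqrt N)/2$ for every $N\ge4$.*

## 5 Application to Dynamic ADMM

The theorems describe the optimum itself. They therefore apply to any algorithm that converges to it, whatever its gains, step sizes and communication graph.

Theorem 1 suggests a local change to [1]: each aggregator multiplies its voltage penalty by the number of its connected vehicles. The objective remains convex and separable. For $M$ polynomial in $N$, the worst-case factor falls from order $\sqrt N$ to order $\sqrt{\ln N}$. The guarantee includes the buses without vehicles, although their penalties have been removed.

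The remaining growth comes from two-way operation. If $C=\infty$ on one side of zero, the factor in Theorem 1 can be replaced by $3$ (Appendix A.2). The growth does not depend on charging being free, because the examples persist when a small convex cost is added inside the box (Appendix A.4).

The results have three limitations.

- They concern the worst case. The examples use resistances of very different sizes, and the constant $11$ is not optimized. We make no prediction for a particular test feeder.
- The upper bounds do not cover different costs for different vehicles, reactive power control or nonlinear power flow.
- Theorem 2 concerns one separable penalty, fixed before $N$. The penalty $|e|^{\ln N}$ has amplification at most $N^{1/\ln N}<3$, by comparison with $p=0$. Penalties that couple neighboring voltages are also outside its scope.

## 6 Conclusion

For identical vehicles on linearized feeders, we determined how much the objective of [1] can worsen the worst bus. With equal fleets the factor is asymptotically $\sqrt{\tfrac12\ln N}$, and least squares is optimal among the penalties of Theorem 2. Unequal fleets make the factor polynomial, and fleet weights remove that loss. The exact exponent for a fixed ratio $K$ remains open.

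## A Appendix

### A.1 Test Fields

In A.1–A.3, $H(e)=e^2/2$. By rescaling the resistances and $C$, we assume $\|d\|_\infty=1$.

We may also assume that $C'$ is an increasing homeomorphism of $\mathbb R$. To see this, replace $C$ by
$$C_\epsilon(x)=\min_y\Big[C(y)+\frac{(x-y)^2}{2\epsilon}\Big]+\frac{\epsilon x^2}2,$$
which has this property. The optima stay bounded, by comparison with $p=0$. As $\epsilon\to0$, we have $C_\epsilon\to C$ pointwise, and $\liminf C_\epsilon(x_\epsilon)\ge C(x)$ whenever $x_\epsilon\to x$. Hence the optima converge to that of (2). Our bounds do not depend on $C$, so they pass to the limit.

Let $\gamma=(C')^{-1}$ and $G(w)=\int_0^w\gamma$. Then $G$ is convex and nonnegative, and $\gamma(0)=0$. At the optimum, put $w=R(\theta_ie_i)_i$ and $\pi_i=\gamma(w_i)$. Stationarity says that $C'(p_i/m_i)=w_i$ when $m_i>0$. Thus
$$(Lu)_i=\theta_i\mu_i\pi_i,\qquad (Lw)_i=\theta_i(d_i-u_i),\qquad u_0=w_0=0, \tag{3}$$
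with $\mu_i\in[1,K]$. For Theorem 1 we take $\mu_i=K=1$, and for Theorem 3(a) we take $\mu_i=m_i$. In both cases each $\theta_i$ is $0$ or at least $1$.

On the half-plane $\{(u,g):g\ge0\}$, write $A=\sqrt{u^2+2g}$. A continuous map $(a,b)$ from this half-plane to $\mathbb R^2$ is a *test field* if:

(i) it is monotone, that is, $\Delta a\,\Delta u+\Delta b\,\Delta g\ge0$ between any two points;

(ii) $b\ge0$;

(iii) $a(u,0)$ is odd in $u$.

Its *drift* is $\Phi_\mu=\mu a+(1-u)b$. We use the convention $\operatorname{sgn}0=1$.

**Lemma 1:** *For every test field,*
$$\sum_i\theta_i|\pi_i|\,\Phi_{\mu_i}\big(u_i\operatorname{sgn}w_i,\ G(w_i)\big)\ge0 .$$

*Proof.* For $\sigma=\pm1$, define on the closed half-plane $\sigma w\ge0$
$$X(u,w)=\big(\sigma\,a(\sigma u,G(w)),\ \gamma(w)\,b(\sigma u,G(w))\big).$$
By (iii), the two definitions agree on $w=0$, and $X(0,0)=0$.

Convexity gives $\gamma(w)(w-w')\ge G(w)-G(w')$. For two points in the same half-plane, (ii) and (i) therefore give
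$$\langle\Delta X,\Delta(u,w)\rangle\ge\Delta a\,\Delta(\sigma u)+\Delta b\,\Delta G\ge0 .$$
Splitting a segment where it crosses $w=0$ shows that $X$ is monotone on $\mathbb R^2$. Summation by parts now yields
$$\sum_i\big\langle X(u_i,w_i),((Lu)_i,(Lw)_i)\big\rangle=\sum_{\text{lines}}\frac{\langle\Delta X,\Delta(u,w)\rangle}{r_{ij}}\ge0 .$$
By (3), the $i$th term on the left is $\theta_i|\pi_i|[\mu_ia+(\sigma d_i-\sigma u_i)b]$ with $\sigma=\operatorname{sgn}w_i$. Finally, use $\sigma d_i\le1$ and $b\ge0$. ∎

Lemma 1 gives little information where $|\pi_i|$ is small. The next lemma reaches those buses as well.

**Lemma 2:** *Let $A_0,c_0>0$. Suppose that a test field satisfies, for all $\mu\in[1,K]$,*
$$\Phi_\mu\le c_0\ \text{ if }A<A_0,\qquad \Phi_\mu\le-\Psi(A)\le0\ \text{ if }A\ge A_0 .$$
*Let $B\ge\max(A_0,2)$ be such that $\Psi(A)>c_0\sum_i\theta_i$ for all $A>B$. Then*
$$\|e\|_\infty\le2+\sqrt{KY},\qquad Y=T(B^2+A_0^2)+2B+1,\qquad T=K\,\frac{B+1}{B-1}.$$

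*Proof.* Put $A_i=\sqrt{u_i^2+2G(w_i)}$, and choose $w^-<0<w^+$ with $G(w^\pm)=A_0^2/2$. By reversing the signs of $d,u,w$ and reflecting $C$ if necessary, assume $\gamma(w^+)\ge|\gamma(w^-)|$.

A bus with $A_i<A_0$ has $|\pi_i|\le\gamma(w^+)$. A bus with $w_i\ge w^+$ has $A_i\ge A_0$ and $\pi_i\ge\gamma(w^+)>0$. Lemma 1 therefore gives
$$\theta_i\ge1,\ w_i\ge w^+\quad\Longrightarrow\quad\Psi(A_i)\le c_0\sum_j\theta_j\quad\Longrightarrow\quad A_i\le B. \tag{4}$$

For a convex $C^1$ function $F$, the values $f_i=F(u_i,w_i)$ satisfy
$$(Lf)_i\le\theta_i\big[\mu_i\pi_iF_u+(d_i-u_i)F_w\big]. \tag{5}$$
Take a maximizer of $f$ nearest to the substation. Either it is the substation, or $(Lf)_i>0$ there. In the second case $\theta_i\ge1$ and the bracket in (5) is positive.

First take
$$F_1=\tfrac12(u+1)_+^2+G(\min(w,0))+T\,G(\max(w,0)).$$

- If $w\le0$, the bracket is $\pi[\mu(u+1)_++d-u]\le0$.
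- If $w>0$ and $u\ge B$, it is at most $\pi[K(u+1)-T(u-1)]\le0$.

So the chosen maximizer is the substation, or it has $\theta_i\ge1$, $w_i>0$ and $u_i<B$. In the latter case either $w_i<w^+$ or (4) applies, and both give $(u_i)_+^2+2G(w_i)\le B^2+A_0^2$. Hence $2F_1\le Y$ at every bus.

Next take
$$F_2=\frac{\min(u+1,0)^2}{2K}+G(\min(w,0)).$$

- If $w\ge0$, the bracket is $\mu\pi\min(u+1,0)/K\le0$.
- If $w<0$ and $u\le-1$, it is $\pi[\mu(u+1)/K+d-u]\le0$, because $\mu(u+1)/K\ge u+1$.

So the chosen maximizer has $u>-1$, and there $F_2\le F_1\le Y/2$.

The two bounds give $(u_i+1)^2\le KY$ at every bus. The claim follows from $e_i=(d_i+1)-(u_i+1)$. ∎

**Lemma 3:** *Let $\beta(A)$ and $\tau(A)$ be continuous for $A\ge0$ and $C^1$ for $A>0$. Suppose that for $A>0$ we have $\tau,\tau'\ge0$, $\beta>A\tau$ and*
$$A(\tau+A\tau')^2\le4(\beta-A\tau)(\beta'-A\tau'). \tag{6}$$
*Then $a=\beta u-2\tau g$, $b=\beta+\tau u$ is a test field, and $a-ub=-A^2\tau$.*

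*Proof.* The identity and (iii) are immediate, and (ii) follows from $|u|\le A$. Away from the origin, $\mathrm dg=A\,\mathrm dA-u\,\mathrm du$. Differentiating $a=ub-A^2\tau$ then gives
$$\mathrm da\,\mathrm du+\mathrm db\,\mathrm dg=(\beta+u\tau)\,\mathrm du^2-A(\tau+A\tau')\,\mathrm du\,\mathrm dA+A(\beta'+u\tau')\,\mathrm dA^2 .$$
This quadratic form is nonnegative by (6) and $u\ge-A$. Integration along segments, with continuity at the origin, gives (i). ∎

### A.2 Proof of Theorem 1

Set
$$x=(A-6)_+,\quad \tau=\exp(2x^2),\quad \eta=1+\tfrac12A^2+\tfrac12(A-2)_+^2,\quad\beta=\eta\tau .$$
With $\zeta=\eta-A\ge\frac12$, condition (6) becomes
$$A+8A^2x+16A^3x^2\le4\zeta\eta'+16x\zeta^2 .$$
Since $\eta'\ge A$, we have $4\zeta\eta'\ge A$. If $x>0$, then $\zeta=A^2-3A+3$, so
$$\zeta^2\ge A^2(A-3)^2=A^3x+9A^2 .$$
Thus (6) holds, and Lemma 3 supplies a test field.

Its drift is $\Phi_1=b-A^2\tau\le(\eta+A-A^2)\tau$. The right side is at most $3/2$ for $A\le2$, and equals $(3-A)\tau$ for $A\ge2$. Lemma 2 therefore applies with
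$$K=1,\quad A_0=3,\quad c_0=\tfrac32,\quad\Psi=(A-3)\tau,\quad B=6+\sqrt{\tfrac12\ln M}.$$
Here $Y=B^2+4B+12+20/(B-1)\le(B+3)^2$. Hence $\|e\|_\infty\le B+5$. ∎

*One-way operation.* Suppose, after a reflection, that $C=\infty$ on $(-\infty,0)$. Regularize only by adding $\epsilon x^2/2$. The convex conjugate $G$ of the resulting cost is $C^1$, and (3) holds with $\mu_i=1$ and $\pi_i=G'(w_i)\ge0$. For $F=\frac12(u-1)^2+G(w)$, the bracket in (5) is $\pi_i(d_i-1)\le0$. So $F$ is largest at the substation. This gives $|u_i-1|\le1$ and $\|e\|_\infty\le3$.

### A.3 Proof of Theorem 3(a) and (c)

**Part (a).** Put $s=8/k-3>2$, $n=s^2-1$ and $\nu=2(s-1)$. Then
$$n-\nu=\frac{\nu^2}{4},\qquad\frac{4\nu}{n+2}=\frac{8(s-1)}{s^2+1}>\frac8{s+3}=k .$$
So we can choose $0<\mu_-<1$ and $\mu_+>K$ with $\ln(\mu_+/\mu_-)=4\nu/(n+2)$. On the quadrant $\pm u\ge0$, define
$$y=\frac{u}{\sqrt{\mu_\pm}},\qquad \hat A=\sqrt{y^2+2g},\qquad b_1=\hat A^{\,n}\exp(\nu y/\hat A),\qquad a_1=\frac{u\,b_1}{\mu_\pm}.$$
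With the value zero at the origin, this field is continuous. In each quadrant,
$$\mathrm da_1\mathrm du+\mathrm db_1\mathrm dg=b_1\big[\mathrm dy^2+\nu\,\mathrm dy\,\mathrm d\hat A+(n-\nu y/\hat A)\,\mathrm d\hat A^2\big]\ge0 .$$
On $g=0$ we have $|a_1|=|u|^{n+1}\mu_\pm^{-1-n/2}\exp(\pm\nu)$. The two coefficients agree by the choice of $\mu_\pm$. Thus $(a_1,b_1)$ is a test field. For $\mu\in[1,K]$, the quantity
$$\mu a_1-ub_1=ub_1(\mu/\mu_\pm-1)$$
is negative for $u\neq0$ and zero for $u=0$.

Lemma 3 with $\beta=A^n$ and $\tau=A^{n-1}/n$ gives a second test field $(a_2,b_2)$. Indeed, (6) reads $1\le4(1-1/n)(n-1+1/n)$, which holds because $n>3$. This field has $\mu a_2-ub_2<0$ when $u=0$ and $g>0$.

Let $(a,b)=(a_1,b_1)+t(a_2,b_2)$. For small $t>0$, compactness gives $\mu a-ub\le-c_1<0$ on the arc $A=1$, uniformly in $\mu\in[1,K]$. The scaling $(u,g)\mapsto(\lambda u,\lambda^2g)$ multiplies $a$ by $\lambda^{n+1}$ and $b$ by $\lambda^n$. Therefore
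$$\Phi_\mu\le-c_1A^{n+1}+c_2A^n,$$
with constants depending only on $K$.

Apply Lemma 2 with $A_0=2c_2/c_1$, $c_0=c_2A_0^n$, $\Psi=c_1A^{n+1}/2$ and $B=O(N^{1/(n+1)})$. Since $1/(n+1)=k^2/(8-3k)^2$, part (a) follows.

**Part (c).** Replacing $p$ by $tp$ with $0\le t<1$ does not increase the vehicles' cost. Letting $t\uparrow1$, optimality gives $\langle e,u\rangle\ge0$. Equivalently, $\|e-d/2\|_2\le\|d\|_2/2$, which is the standard proximal estimate. Hence $|e_i|\le(1+\sqrt N)/2$.

For the converse, take a line whose successive values of $r$ tend to $1,0,\dots,0,\sqrt N-2$. Place one unit with the box cost at bus $N$, and let $d=(-1,\dots,-1,1)$. In the limit $u=p_N(1,\dots,1,\sqrt N-1)$. Least squares gives $p_N=-1/2$ and $e_N=(1+\sqrt N)/2$. ∎

### A.4 Building Extremal Feeders

From now on the cost is the box, the weights are $1$, and $H$ is even, strictly convex and differentiable. We build a line from its far end toward the substation. We keep a current point $(u,w)$ and three sums $P,Z,S$, initially zero. There are two operations.

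- *Attach a bus* at the current point. Choose $m\in[1,K]$, $|d|\le1$ and $|p|\le m$, with $p=m\operatorname{sgn}w$ if $w\ne0$. Add $(p,H'(d-u),m)$ to $(P,Z,S)$.
- *Insert a line* with $r\ge0$. Replace $(u,w)$ by $(u,w)-r(P,Z)$.

Buses attached consecutively are joined by lines with $r=0$. Both $|P|$ and the number of buses are at most $S$.

Suppose that the process ends at $(0,0)$, and place the substation there. Then $u=Rp$ and $w=R(H'(e_i))_i$. The gradient of $\sum_iH(e_i)$ with respect to $p$ is $-w$, so the sign rule makes $p$ optimal. To reach a prescribed number of buses, attach further ones at $(0,0)$ with $d=p=0$.

By strict convexity, the optimal vector $e$ is unique even when some resistances vanish. Since the box is compact, $e$ depends continuously on the resistances. We can therefore make them all positive with an arbitrarily small change in $e$. The same argument allows a small continuous convex cost to be added inside the box.

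**A swing.** Suppose that the current point is $(U,0)$ with $U>0$. Choose $|d|\le1$, positive numbers $\delta,\ell,\xi,\bar h$, and a fleet rule $m(e)$ for which $h(e)=H'(e)/m(e)$ is increasing. Put $e_j=d-U+j\delta$, and assume
$$h(e_0)+\xi<0,\qquad |h(e_0)|\le\bar h,\qquad |Z|\le\bar hS .$$
Set $\kappa_0=2+2\bar h/\xi$, and $\kappa_j=\kappa=1+\delta/\ell$ for $j\ge1$. Stage $j=0,1,\dots$ has two steps.

1. Attach the fewest buses with base deviation $d$ and $p=m=m(e_j)$ that multiply $S$ by at least $\kappa_j$.
2. Insert a line with $r=\delta/P$. This raises $e=d-u$ from $e_j$ to $e_{j+1}$.

Stop when $w$ first returns to zero, shortening the last line as needed. A swing from $(-U,0)$ is the mirror image, with the signs of $u,w,d,p,P,Z$ reversed.

**Lemma 4:** *Along the lines of a swing, $P>0$ and*
$$\frac{\mathrm dw}{\mathrm de}\ge-h(e)-\xi. \tag{7}$$
*If the swing has not stopped by the end of stage $J$, then*
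$$\int_{e_0}^{e_J}h<\ell\,h(e_J)+(\ell+\delta)\big(|h(e_0)|+\xi\big). \tag{8}$$

*Proof.* Let $D_j=h(e_j)-Z/P$ after the attachments of stage $j$. Those attachments leave $h(e_j)P-Z$ unchanged.

At stage $0$ this quantity has absolute value at most $2\bar hS_{\rm old}$, and the new $P$ is at least $(\kappa_0-2)S_{\rm old}>0$. Hence $|D_0|\le\xi$.

At each later stage $P$ grows by a factor of at least $\kappa$, because $P\le S$. So
$$D_j=t_j\big(D_{j-1}+h(e_j)-h(e_{j-1})\big),\qquad 0<t_j\le1/\kappa .$$
It follows that $D_j\ge-\xi$. On line $j$ we have $\mathrm dw/\mathrm de=D_j-h(e_j)$, which proves (7).

Summing the positive parts in the recurrence gives
$$\delta\sum_{j=0}^J(D_j)_+\le(\ell+\delta)\xi+\ell\big(h(e_J)-h(e_0)\big).$$
Since $h$ is increasing, $\delta\sum_{j=0}^Jh(e_j)\ge\delta h(e_0)+\int_{e_0}^{e_J}h$. Substituting both bounds into $0<w=\delta\sum_{j=0}^J(D_j-h(e_j))$ gives (8). ∎

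**Closing the feeder.** Suppose that $w=0$, $|u|\le3/4$ and $|Z|\le\bar hS$. Attach
$$n'=\big\lceil\big(2+\bar h/H'(1/4)\big)S\big\rceil$$
buses with $m=1$, $p=\operatorname{sgn}u$ and $H'(d-u)=-Z/n'$. This requires $|d-u|\le1/4$, so $|d|\le1$. Afterwards $Z=0$, and $P$ is nonzero with the sign of $u$. A line with $r=u/P$ reaches $(0,0)$.

### A.5 Proof of Theorem 2

Let $U_*$ be large and $\varepsilon=\varepsilon_0/(U_*+2)$. We work with the penalty $H(\varepsilon\,\cdot)$, and multiply $d$ and all resistances by $\varepsilon$ at the end. All fleets are $1$, so $h$ is the derivative of the rescaled penalty. Set
$$\delta=U_*^{-1/2}\le\tfrac1{16},\qquad\bar h=h(U_*+1),\qquad \xi=\delta\,h(1/4),\qquad Q=\bar h/h(1/4).$$
The original penalty has $H'(x)\ge H(x)/x\ge x^{q-1}$ for small $x>0$. Hence $\ln Q=O(\ln U_*)$.

Start with one bus at $(U_*,0)$, with $d=1$ and $p=0$. Its deviation has magnitude $U_*-1$. The construction will keep $|u|\le U_*$, so $|e|\le U_*+1$ and $|Z|\le\bar hS$ throughout.

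**One swing.** We use $(d,t)=(1,1)$ or $(d,t)=(\frac12,\frac14)$, always with $\rho=U-d\ge\frac14$. Put
$$\phi=\frac{h(\rho+2)}{h(\rho)},\qquad\ell=\frac t{1+\phi}\le\frac12 .$$
Suppose that the swing survives a stage $J$ with $\rho\le e_J\le\rho+2$. Since $h$ is odd, the left side of (8) is at least $(e_J-\rho)h(\rho)$. Dividing by $h(\rho)$ gives
$$e_J-\rho<\ell\phi+(\ell+\delta)(1+\delta)\le t+2\delta .$$
The swing therefore stops no later than the first stage with $e_J\ge\rho+t+2\delta$, at some $e<\rho+t+4\delta$. By (7), $w$ increases while $e\le-1/4$, so the swing stops at some $e>-1/4$. Its endpoint $(u',0)$ thus satisfies
$$-(U-2d+t+4\delta)<u'<d+\tfrac14. \tag{9}$$

**The whole feeder.** While $|u|\ge5/4$, perform *main swings*, with $(d,t)=(1,1)$. By (9), their starting amplitudes $U$ fall by at least $1-4\delta$ each time. If afterwards $3/4<|u|<5/4$, perform one swing with $(d,t)=(\frac12,\frac14)$. By (9), it ends with $|u|<3/4$. Then close the feeder.

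**Counting buses.** A stage takes $S$ to at most $\kappa_jS+1$, and $\kappa_j\ge1+\delta$. So it multiplies $S+1/\delta$ by at most $\kappa_j$.

A main swing has at most $2U/\delta$ stages after stage $0$. Each has $\kappa=1+\delta(1+\phi)\le(1+2\delta)\phi$. The swing therefore adds at most
$$4U+\frac{2U_*}{\delta}\ln\frac{h(U+1)}{h(U-1)}+\ln\Big(2+\frac{2Q}\delta\Big)$$
to $\ln(S+1/\delta)$. We sum these terms as follows.

- There are $O(U_*)$ main swings, and their amplitudes sum to at most $U_*^2/(2(1-4\delta))+U_*$.
- The intervals $[U-1,U+1]$ lie in $[1/4,U_*+1]$ and cover each point at most three times. So the logarithms in the middle term sum to at most $3\ln Q$.
- The initial value, the possible extra swing and the closing step contribute $O(\delta^{-1}\ln U_*)$.

Altogether,
$$\ln S\le2U_*^2+O\big(U_*^{3/2}\ln U_*\big).$$
Given $N$, we may therefore take $U_*=(1-o(1))\sqrt{\frac12\ln N}$. After rescaling, $\|d\|_\infty=\varepsilon$ and
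$$\varepsilon(U_*-1)\le\|e\|_\infty\le\varepsilon(U_*+1)<\varepsilon_0 .$$
Padding to $N$ buses and perturbing the zero resistances completes the construction. The formula for $\mathcal A(N,1)$ follows with Theorem 1. ∎

### A.6 Proof of Theorem 3(b)

Since $\mathcal A(N,K)$ is nondecreasing in $K$, we may assume that $k$ is small. Start with one bus at $(U_*,0)$, with $m=1$ and $d=p=0$. In a swing from $(U,0)$, use
$$d=0,\qquad\ell=kU/8,\qquad\delta=\xi=k^2U,\qquad\bar h=3U .$$
Take $m(e)=K$ for $e<0$ and $m(e)=1$ for $e\ge0$. Then $h(e)=e/K$ and $h(e)=e$, respectively.

By (7), $w\ge\int_{-U}^e(-h-\xi)>0$ for $-U<e\le U/2$. If the swing survives a stage with $0\le e_J\le U$, then (8) gives
$$\tfrac12\big(e_J^2-U^2/K\big)<\big(k/4+O(k^2)\big)U^2,$$
and so $e_J<(1-k/4+O(k^2))U$. The swing therefore ends at $(-U',0)$, where
$$U/2<U'\le\big(1-k/4+O(k^2)\big)U .$$
On its last line $w$ decreases, so $0<Z/P\le U+\xi$. Thus $|Z|\le3U'S$, as the next swing requires. Repeat until $|u|\le3/4$, and close the feeder.

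A stage takes $S$ to at most $\kappa_jS+K$, and $\kappa_j\ge1+8k$. So it multiplies $S+K/(8k)$ by at most $\kappa_j$. One swing adds to the logarithm of this quantity at most
$$\frac{2U}{\delta}\cdot\frac\delta\ell+\ln\Big(2+\frac6{k^2}\Big)=\frac{16}k+O\Big(\ln\frac1k\Big).$$
There are at most $(4/k)(1+O(k))\ln U_*+O_k(1)$ swings, and closing multiplies $S$ by a bounded factor. Hence
$$\ln S\le\frac{64}{k^2}\Big(1+O\Big(k\ln\frac1k\Big)\Big)\ln U_*+O_k(1).$$

The first bus has $|e|=U_*$, while $\|d\|_\infty\le1$. Also $d\ne0$, since otherwise the optimum would have $e=0$. The amplification is therefore at least $U_*$. Choose $U_*$ so that the last bound on $\ln S$ equals $\ln N$, then pad and perturb as in A.4. This proves (b). ∎
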